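# THE COMPLEXITY OF ACHIEVABLE PERFORMANCE IN MULTISERVER QUEUEING SYSTEMS

Claude

*Autonomous unpublished manuscript*

This paper considers a single facility with $c$ identical servers and $J$ customer classes, with independent Poisson arrivals, exponential service times and preemptive priority rules. If $c=1$, or if all classes have the same service rate, the achievable vectors of mean sojourn times are known to form a scaled polymatroid base, over which optimization is easy. We show that the remaining case is intractable when $J$ is part of the input and the data are written in binary. For every fixed $c\ge2$, computing the minimal holding cost to a prescribed number of bits is PSPACE-hard under Turing reductions. So is deciding whether given targets for the mean sojourn times can be met. The main step shows that scheduling exponential jobs on two machines to minimize expected weighted completion time is PSPACE-complete, with or without preemption. These results concern exact or high precision solutions and do not exclude approximation schemes.

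---

Many service facilities pool identical servers to handle work of different kinds. The agents of a call center take both short and long calls, and the processors of a computer run both interactive and batch tasks. The manager trades off the delays of the customer classes by choosing a priority rule. To do so, the manager needs to know which combinations of mean delays are attainable, and which rule is cheapest.

Federgruen and Groenevelt (1988) answered both questions for preemptive systems with exponential service times in two cases: a single server, and several servers with one service rate common to all classes. With Poisson arrivals, the *performance space* (the set of achievable vectors of mean sojourn times) is then a scaled polymatroid base. It has exponentially many constraints, but each is explicit, and optimization is efficient. No comparable method has been found for several servers with class dependent rates.

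Our main results explain why. Throughout, the number of classes is part of the input and the data are rational numbers written in binary.

(a) For every fixed $c\ge2$, computing the minimal long-run holding cost of a multiclass M/M/$c$ queue to a prescribed number of bits is PSPACE-hard under Turing reductions. For $c=2$, it is also PSPACE-hard to identify the optimal action in a given state.

(b) For every fixed $c\ge2$, deciding whether given upper bounds on the mean sojourn times can be met is PSPACE-hard in the same sense. Unless the polynomial hierarchy collapses, the attainable bounds cannot be described to high precision by efficiently verifiable linear inequalities, however many are used.

(c) If all customers are present at time zero and $c=2$, minimizing the expected weighted sum of completion times is PSPACE-complete, with or without preemption.

The hard queues are lightly loaded, and the precision required is exponentially small in the input length. We prove nothing about coarser approximation or about a fixed number of classes.

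The polyhedral approach goes back to Coffman and Mitrani (1980). Shanthikumar and Yao (1992) and Bertsimas and Niño-Mora (1996) extended it to broad families of systems that obey conservation laws. For M/M/$c$ queues with unequal rates, Glazebrook and Niño-Mora (2001) obtained approximate and heavy traffic optimality results. Without arrivals, simple rules are optimal for exponential jobs when the weights are equal (Weiss and Pinedo 1980; Bruno, Downey and Frederickson 1981) or agreeable with the rates (Kämpke 1987).

Earlier hardness results rely on features that our model lacks. Papadimitriou (1985) uses precedence constraints, and Papadimitriou and Tsitsiklis (1999) use closed networks. The closest results are those of Moseley et al. (2026), who prove #P-hardness of nonpreemptive scheduling with two-point service distributions, and of Hwang (2026), who does so for Bernoulli jobs on two machines. Like them, we subtract the optimal costs of two nearby instances. We know of no earlier hardness result for exponential jobs on identical servers without side constraints.

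Our construction starts from the equal rate case. We choose its weights so that very short additional customers are indifferent, to first order, between being served now and being served later. A small perturbation of the rates then makes the second order costs of these customers encode a combinatorial game.

Section 1 defines the model and derives a cost identity. Section 2 introduces the game, and Section 3 constructs the perturbed system. Section 4 proves (c). Poisson arrivals are treated in Section 5, and Section 6 completes the proofs of (a) and (b).

## 1. Work Conserving Rules and a Cost Identity

Class $j$ customers arrive according to a Poisson process with rate $\lambda_j$. They have exponential service times with rate $\mu_j$ and mean $m_j=1/\mu_j$, and they cost $w_j>0$ per unit of time in the system. All arrival processes and service times are independent.

A *rule* selects the customers in service at each moment. It may preempt, randomize and use the history of the system, but it does not know remaining service times. It is *work conserving* if no server idles while a customer waits. The state is the vector $n$ of class populations, with total $|n|$. An *action* $A$ lists the classes of the customers in service, with multiplicity.

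When the long-run expected average number of class $j$ customers exists, write it as $\lambda_jW_j$. By Little's law, $W_j$ is the mean sojourn time. The performance space $\mathscr W$ is the set of vectors $W$ obtained from work conserving rules. It is convex, since one may randomize between rules at time zero. The minimal holding cost is

$$g=\min_{W\in\mathscr W}\sum_j w_j\lambda_jW_j .$$

**Definition 1.** COST($c$) is the following problem. Given rational data with load $\sum_j\lambda_jm_j<1/2$, and an integer $k$ in unary, compute $g$ for $c$ servers to within $2^{-k}$.

We use one convention for all estimates. A *constant* is a number between $2^{-\ell}$ and $2^{\ell}$, where $\ell$ is bounded by a fixed polynomial in the length of the data chosen so far. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide such constants. Each reduction introduces a bounded number of small parameters in a stated order. Estimates in a parameter have constants that depend neither on it nor on later parameters. The parameter is then set to $2^{-\ell'}$ for a large enough polynomial $\ell'$, so every number constructed has polynomial length.

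In the *clearing problem* there are two servers, a finite set $S$ of customers present at time zero, and no arrivals. Idling is permitted. The cost is the expected weighted sum of completion times, and $V(S)$ denotes its minimum over preemptive rules. Let $w(S)$ be the total weight of $S$. For a function $U$ on subsets with $U(\varnothing)=0$, define the *residual* of action $A$ by

$$r_U(S,A)=w(S)+\sum_{j\in A}\mu_j[U(S-j)-U(S)].$$

By Dynkin's formula, every rule with finite cost satisfies

$$\text{cost}=U(S_0)+\mathrm E\int_0^\infty r_U(S_t,A_t)\,dt. \tag{1}$$

The optimality equation is $\min_A r_V(S,A)=0$. Define the *index* of $j\in S$ by

$$D_j(S)=\mu_j[V(S)-V(S-j)].$$

Indices are positive, because a rule for $S$ can be simulated on $S-j$. The optimality equation therefore says that *the two largest indices add up to $w(S)$, and the optimal actions serve customers with these indices*. If $S=\{j\}$, then $D_j=w_j$.

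**Lemma 1** (Optimality Equation for the Queue). *If the load is below $1/2$, there is a function $h(n)=O((1+|n|)^2)$ such that*

$$g=w\cdot n+\sum_j\lambda_j[h(n+e_j)-h(n)]+\min_A\sum_{j\in A}\mu_j[h(n-e_j)-h(n)], \tag{2}$$

*where $A$ ranges over the work conserving actions. A stationary rule is optimal if and only if it attains the minimum in every state. If $c=2$ and $\Lambda=\sum_j\lambda_j$, then*

$$h(n)=V(n)+O(\Lambda(1+|n|)^3), \tag{3}$$

*with a constant that does not depend on the arrival rates.*

**Proof.** Under a work conserving rule, $u(n)=\sum_jn_jm_j$ has drift at most $-1/2$ while the system is nonempty. Let $\tau$ be the time to empty from $n$. Dynkin's formula for powers of $1+u$ gives, for each fixed $k$,

$$\mathrm E\tau\le2u(n),\qquad \mathrm E\int_0^\tau(1+|n(t)|)^k\,dt=O((1+|n|)^{k+1}). \tag{4}$$

The work in the system never exceeds that of the M/G/1 queue with the same input. Hence each moment of $|n(t)|$ is bounded in $t$.

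For real $g'$, let $h_{g'}(n)$ be the infimum over rules of $\mathrm E\int_0^\tau(w\cdot n(t)-g')\,dt$. By (4), this is continuous and decreasing in $g'$. The equation $g'=\sum_j\lambda_jh_{g'}(e_j)$ thus has a root, which is positive and $O(\Lambda)$.

At this root, (2) holds with $g'$ in place of $g$. This follows from dynamic programming for $n\ne0$ and from the choice of $g'$ for $n=0$. Dynkin's formula then shows that $g'=g$. It also characterizes the optimal stationary rules, since every state is positive recurrent.

Finally, an arrival precedes $\tau$ with probability $O(\Lambda|n|)$. Together with (4) and $g=O(\Lambda)$, this gives (3). ∎

## 2. A Discarding Game

**Definition 2.** An instance of the *discarding game* consists of a set $I$ of items with positive integer sizes $a_j$, and integer targets $y_t,y_t^0,y_t^1$ for $t=1,\dots,T$. The player holds a set $R$, initially $I$, of total size $a(R)$. In round $t$, the player first discards items so that $a(R)=y_t$. An adversary then names a bit $b$, and the player discards items so that $a(R)=y_t^b$. The player wins by completing all $T$ rounds.

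The next proof adapts the standard digit encoding for subset sum problems. For a related game, see Fearnley and Jurdziński (2015).

**Lemma 2.** *Deciding whether the player has a winning strategy is PSPACE-hard.*

**Proof.** It is PSPACE-hard to decide the truth of a quantified Boolean formula in conjunctive form with at most three literals per clause (Stockmeyer and Meyer 1973). Let the variables be $z_1,\dots,z_{T-1}$, in order of quantification. After removing tautologies and eliminating pure literals, we may assume that every literal occurs in some clause and that no clause contains complementary literals.

Assign distinct powers of ten, $[z]$ and $[C]$, to the variables and clauses. For each literal $l$ of a variable $z$, create an item of size $a_l=[z]+\sum_{C\ni l}[C]$. For each clause $C$, create $|C|$ *tokens* of size $[C]$. No sum of distinct items produces a carry.

Let $\Delta_t$ be $[z_t]$ plus the sum of $[C]$ over the clauses in which $z_t$ or its negation occurs. Put $y_t=a(I)-\sum_{i<t}\Delta_i$, and define the other targets as follows.

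- If $z_t$ is existential, $y_t^0=y_t^1=y_t$.
- If $z_t$ is universal, $y_t^b=y_t-a_l$, where $l$ is the literal made true by $z_t=b$.
- In the last round, $y_T^0=y_T^1=y_T-\sum_C[C]$.

The items discarded between targets $y_t$ and $y_{t+1}$ have total size $\Delta_t$. They must consist of one literal $l$ of $z_t$ and one token of each clause containing $\bar l$. Regard $l$ as true.

For an existential variable, the player chooses $l$. For a universal variable, the adversary does: a set of total size $a_l$ cannot contain the item $\bar l$, since some clause contains $\bar l$ but not $l$.

Each clause therefore loses one token per false literal. The last round can be completed exactly when every clause retains a token. Thus the player wins if and only if the formula is true. ∎

## 3. A Perturbation of the Equal Rate System

Fix an instance of the game and let $M=3T+2$. We construct *clock customers* $1,\dots,M$, whose completions will supply the rounds and the adversary's bits.

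For $1\le i<k\le M+1$, let $(i,k)$ denote the set $\{i,k,k+1,\dots,M\}$. Call these sets *regular*; note that $(i,M+1)=\{i\}$. The *list rule* serves the two lowest numbered customers. In state $(i,k)$ with $k\le M$, its generator is

$$\mathcal L\varphi(i,k)=\mu_k[\varphi(i,k+1)-\varphi(i,k)]+\mu_i[\varphi(k,k+1)-\varphi(i,k)].$$

Let $v$ be the cost function of the list rule. For $k\le M$, define

$$p(i,k)=\mu_k[v(i,k)-v(i,k+1)],\qquad \kappa(i,k)=1-\mu_i[p(i,k)-p(k,k+1)].$$

Set $p(i,M+1)=0$ and $\kappa(i,M+1)=1$. One may think of $p$ as the price of borrowing the second server. For $k\le M$, put

$$\sigma=1+\mathcal Lp,\qquad\alpha=\mathcal L\kappa .$$

For $t=1,\dots,T$, the following states are called *live*, and each is assigned two numbers $\bar\sigma$ and $\bar\alpha$.

| State | $\bar\sigma$ | $\bar\alpha$ | Successors under the list rule |
|---|---|---|---|
| $F_t=(3t-2,\,3t-1)$ | $-2y_t$ | $2$ | $G_t^0$ and $G_t^1$ |
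| $G_t^b=(3t-2+b,\,3t)$ | $-3y_t^b$ | $3$ | $H_t$ and a dead state |
| $H_t=(3t,\,3t+1)$ | $0$ | $0$ | $F_{t+1}$ and a dead state |

All other regular states with $k\le M$ are *dead*. They include $F_{T+1}=(M-1,M)$.

**Lemma 3** (Construction of the Clock). *For small $\eta>0$, one can compute in polynomial time rates $\mu_k=1+O(\eta)$ and positive weights with the following properties.*

(a) *On every set of clock customers, $V=v$. The indices are $\Omega(1)$ and decrease with the customer number, with gaps $\Omega(1)$.*

(b) *On regular states, $0\le p=O(1)$ and $1/3\le\kappa\le1$.*

(c) *At live states, $\sigma=\eta^3\bar\sigma+O(\eta^4)$ and $\alpha=\eta\bar\alpha+O(\eta^2)$.*

(d) *At each dead state, either $\sigma\ge\Omega(\eta)$, or $\sigma=0$ and $\alpha\ge1/2$.*

**Proof.** *Step 1: Exact identities.* Let $B_k=\sum_{l=k}^Mw_l$, and read $(M+1,M+2)$ as the empty set, with $p=0$ there. The list rule satisfies

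$$\mu_i[v(i,k)-v(k,k+1)]=w_i+B_k-p(i,k).$$

Compute $v(i,k)-v(k+1,k+2)$ once through $(i,k+1)$ and once through $(k,k+1)$. Equating the results gives, for $k\le M$,

$$(\mu_i+\mu_k)p(i,k)=\mu_k[w_k+p(i,k+1)]+\mu_i[B_k-p(k,k+1)]. \tag{5}$$

Thus $p(i,k)$ depends only on $\mu_i$ and on the data of customers $k,\dots,M$. With $d_k=B_k-2p(k,k+1)$, equation (5) yields

$$\sigma(i,k)=1-\mu_kw_k-\mu_id_k. \tag{6}$$

Write $\kappa_k=\kappa(k,k+1)$. The definitions of $\alpha$ and $\sigma$ give, respectively,

$$\alpha(i,k)=-\mu_i\mu_k[p(i,k+1)+p(k,k+1)-2p(k+1,k+2)]+\mu_i(\mu_i+\mu_k)[p(i,k)-p(k,k+1)],$$

$$(\mu_i+\mu_k)[p(i,k)-p(k,k+1)]=1-\sigma(i,k)+\mu_k[p(i,k+1)-p(k,k+1)].$$

Substituting the second into the first, we obtain

$$\alpha(i,k)=\mu_i[2\kappa_k-1-\sigma(i,k)]. \tag{7}$$

For $k<M$, the definitions of $\kappa_k$ and $\sigma(k,k+1)$ also give

$$\frac{1-\kappa_k}{\mu_k}-\frac{\kappa_k-\sigma(k,k+1)}{\mu_{k+1}}=p(k,k+2)-p(k+1,k+2). \tag{8}$$

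*Step 2: The base point.* Take all rates equal to 1, and take weights $\bar w_k=1-2^{k-M-1}$. Then $B_k=M+1-k-\bar w_k$, and (5) gives $p(i,k)=(M+1-k)/2$. For $k\le M$ it follows that $\sigma=0$, $\kappa=1/2$, and $d_k$ equals $\bar d_k=2^{k-M-1}$.

Let $\chi_k=1+2\,\partial p(i,k)/\partial\mu_i$ at this point. Differentiating (5) gives $\chi_k=\chi_{k+1}/2+2^{k-M-1}$, with $\chi_{M+1}=1$. Hence $\chi_k=(M+2-k)2^{k-M-1}>0$.

*Step 3: The perturbation.* Set $\mu_1=1$ and $\mu_M=\mu_{M-1}$. For $t=1,\dots,T$, set

$$\mu_{3t-1}-\mu_{3t-2}=\frac{3\eta^3(y_t^1-y_t^0)}{\bar d_{3t}},\qquad \mu_{3t}-\mu_{3t-1}=\frac{4\eta}{\chi_{3t+1}},\qquad \mu_{3t+1}-\mu_{3t}=\frac{6\eta}{\chi_{3t+2}}.$$

Let $w_1=\bar w_1$. Choose $w_M,\dots,w_2$, in this order, so that $\sigma(k-1,k)=\eta^3\bar\sigma(k-1,k)$ for $k<M$ and $\sigma(M-1,M)=0$.

This is possible because, by (6), the $k$th condition is linear in $w_k$, with coefficient $-(\mu_{k-1}+\mu_k)$, and otherwise involves only later weights. Together with (5), these conditions form a triangular rational linear system of polynomial size. Its solution is $\bar w$ at $\eta=0$, so $w_k=\bar w_k+O(\eta)$. Part (b) follows.

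*Step 4: Verification.* At the base point, a set with weights $w_{(1)}>w_{(2)}>\cdots$ has list cost $\sum_r\max(1,r/2)w_{(r)}$. The indices computed from this function are at least $1/2$. Consecutive ones differ by

$$\max(1,r/2)(w_{(r)}-w_{(r+1)})\ge2^{-M}.$$

The perturbation moves the indices by $O(\eta)$. So $v$ still satisfies the optimality equation, which proves (a).

By (6),

$$\sigma(i,k)=\sigma(k-1,k)+(\mu_{k-1}-\mu_i)d_k. \tag{9}$$

This gives the required value of $\sigma$ at $G_t^0$. At the other live states, it holds by construction.

For $k<M$, expand (8) about the base point:

$$1-2\kappa_k+\tfrac12(\mu_{k+1}-\mu_k)=\tfrac12(1-\chi_{k+2})(\mu_{k+1}-\mu_k)+O(\eta^2).$$

Hence $2\kappa_k-1=\frac12\chi_{k+2}(\mu_{k+1}-\mu_k)+O(\eta^2)$. Now (7) and the choice of rates prove (c).

At a dead state with $i<k-1$, the difference $\mu_{k-1}-\mu_i$ includes a positive increment of order $\eta$. Thus (9) gives $\sigma\ge\Omega(\eta)$. The only other dead state is $(M-1,M)$. There $\sigma=0$, and (7) gives $\alpha=\mu_{M-1}$. This proves (d). ∎

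## 4. Complexity of the Clearing Problem

Add one customer for each item $j\in I$, with

$$m_j=\eta^2a_j,\qquad w_j=m_j-\eta m_j^2 .$$

We continue to call these customers items. A state is now a pair $(S,R)$, consisting of the remaining clock customers and the remaining items. Let

$$x(R)=\sum_{j\in R}m_j,\qquad q(R)=\tfrac12\Big[x(R)^2+\sum_{j\in R}m_j^2\Big],\qquad Q(R)=\sum_{j\in R}a_j^2.$$

Then $w(R)=x(R)-\eta^5Q(R)$. For $j\in R$,

$$\mu_j[x(R)-x(R-j)]=1,\qquad \mu_j[q(R)-q(R-j)]=x(R). \tag{10}$$

We first define a limiting problem. For live $S$, let

$$f(S,R)=\bar\sigma(S)a(R)+\tfrac12\bar\alpha(S)[a(R)^2+Q(R)]-Q(R).$$

Put $\Phi(S,R)=0$ if $S$ is not live. If $S$ is live, with successors $S'$ and $S''$, put

$$\Psi(S,R)=\tfrac12[f(S,R)+\Phi(S',R)+\Phi(S'',R)],\qquad \Phi(S,R)=\min_{R'\subseteq R}\Psi(S,R').$$

The function $\Phi$ does not depend on $\eta$. It is $O(1)$, is nonincreasing in $R$, and vanishes when $R=\varnothing$.

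**Lemma 4** (Value of the Limiting Problem). *Let*

$$\Phi_0=-\tfrac12\sum_{t=1}^T4^{1-t}\big[y_t^2+\tfrac34(y_t^0)^2+\tfrac34(y_t^1)^2\big].$$

*If the player can win, then $\Phi(F_1,I)=\Phi_0$. Otherwise, $\Phi(F_1,I)\ge\Phi_0+8^{-T}$.*

**Proof.** The recursion describes a walk that moves to either successor with probability $1/2$ and stops at the first dead state. At each live state, a controller may discard items and then pays $f/2$.

The walk reaches $F_t$ with probability $4^{1-t}$. It then visits $G_t^{b_t}$ for a uniform random bit $b_t$, and proceeds to $H_t$ with probability $1/2$. Let $R_t\supseteq R_t'\supseteq R_t''$ be the sets retained at these three states. By the table, the expected payment is

$$\Phi_0+\tfrac12\sum_t4^{1-t}\,\mathrm E\Big[(a(R_t)-y_t)^2+\tfrac32(a(R_t')-y_t^{b_t})^2+\tfrac12\big(Q(R_t')-Q(R_t'')\big)\Big].$$

All three terms in the expectation are nonnegative. A winning strategy, with $R_t''=R_t'$, makes them vanish.

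If there is no winning strategy, every controller misses an integer target in some round $t$ for some sequence of bits. This costs at least $\frac124^{1-t}2^{-t}\ge8^{-T}$. ∎

Now define

$$U(S,R)=V(S)+p(S)x(R)+\kappa(S)q(R)+\eta^5\Phi(S,R) \tag{11}$$

for regular $S$. For all other $S$, including the empty set, let $U(S,R)=V(S)$. By Lemma 3(b), for small $\eta$,

$$0\le U(S,R)-V(S)=O(\eta^2). \tag{12}$$

**Lemma 5** (Expansion of the Optimal Cost). *Starting with all clock customers and all items, every rule costs at least $U(F_1,I)-O(\eta^6)$. Some nonpreemptive, nonidling rule costs at most $U(F_1,I)+O(\eta^6)$.*

**Proof.** We evaluate the residual $r=r_U$ for every state and action.

*(i) $S$ is not regular.* Completing an item leaves $U$ unchanged. By (12),

$$r\ge w(S)-\sum_{j\in A\cap S}D_j(S)\ge0.$$

In the remaining cases, $S=(i,k)$ and $w(S)=D_i(S)+p(S)$. By (10), serving an item $j$ contributes

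$$-p(S)-\kappa(S)x+\mu_j\eta^5[\Phi(S,R-j)-\Phi(S,R)] \tag{13}$$

to $r$. The last term is nonnegative and $O(\eta^3)$.

*(ii) Customer $i$ and an item $j$ are served.* By the definition of $\kappa$, customer $i$ contributes $-D_i(S)-(1-\kappa(S))x+O(\eta^4)$. Adding (13), $w(S)$ and $w(R)$ gives

$$r=\mu_j\eta^5[\Phi(S,R-j)-\Phi(S,R)]+O(\eta^4). \tag{14}$$

*(iii) Customers $i$ and $k\le M$ are served.* Here

$$r=-\eta^5Q+\sigma x+\alpha q+\eta^5\mathcal L\Phi .$$

This vanishes if $R=\varnothing$. If $S$ is live, Lemma 3(c) gives

$$r=2\eta^5[\Psi(S,R)-\Phi(S,R)]+O(\eta^6). \tag{15}$$

If $S$ is dead and $R\ne\varnothing$, Lemma 3(d) gives $\sigma x+\alpha q\ge\Omega(\eta^4)$, so $r>0$.

*(iv) $k=M+1$ and customer $i$ alone is served.* Then $r=w(R)-\mu_iq(R)\ge0$, with equality if $R=\varnothing$.

*(v) Any other action.* By (12), a clock customer $j$ contributes $-D_j(S)+O(\eta^2)$. By (13), an item contributes $-p(S)+O(\eta^2)$. Lemma 3(a) then gives $r\ge\Omega(1)-O(\eta^2)>0$.

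Negative residuals thus occur only in (14) and (15). In (14) they are at least $-O(\eta^4)$, and the expected time during which items are served is $O(\eta^2)$. In (15) they are at least $-O(\eta^6)$, and the expected time during which clock customers are served is $O(1)$. The lower bound follows from (1).

For the upper bound, use the following rule. On entering clock state $S=(i,k)$ with items $R$, keep customer $i$ in service, or start it if this is time zero. If $S$ is live, choose $R'\subseteq R$ with $\Psi(S,R')=\Phi(S,R)$; otherwise take $R'=\varnothing$. Serve the items of $R\setminus R'$ one at a time on the other server. Then start customer $k$, if $k\le M$.

The function $\Phi(S,\cdot)$ is constant on the sets between $R'$ and $R$. Hence the residual is $O(\eta^4)$ while an item is served and $O(\eta^6)$ at other times. The expected integral of these residuals is $O(\eta^6)$.

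It remains to specify the rule when a clock customer finishes while an item is in service. This event has probability $O(\eta^2)$. From then on, one server processes all remaining items, and the other processes clock customers in order. The second server takes items if no clock customer remains. Once the items are gone, follow the list rule, whose residual is zero.

While items remain in this phase, the residual is $O(\eta^2)$, and their expected service time is $O(\eta^2)$. The event therefore adds $O(\eta^6)$. The rule never preempts and never idles a server while a customer waits. ∎

**Theorem 1** (Complexity of the Clearing Problem). *Given customers with rational weights and exponential service rates, two servers and a rational $K$, it is PSPACE-complete to decide whether some rule has expected weighted completion time at most $K$. This holds with or without preemption. The problem remains PSPACE-hard if a rational $\gamma>0$ is also given and the optimum is promised to be at most $K-\gamma$ or at least $K+\gamma$.*

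**Proof.** The first three terms of $U(F_1,I)$ can be computed in polynomial time, since the list rule visits only $O(M^2)$ states. Let $K$ be their sum plus $\eta^5(\Phi_0+8^{-T}/2)$, and let $\gamma=\eta^58^{-T}/4$. For small $\eta$, Lemmas 2, 4 and 5 prove all the hardness claims.

For membership in PSPACE, evaluate

$$V(S)=\min_{A\neq\varnothing}\frac{w(S)+\sum_{j\in A}\mu_jV(S-j)}{\sum_{j\in A}\mu_j}$$

by depth-first recursion. The depth is $|S|$, and there are only $O(|S|^2)$ different denominators in this formula. All values therefore have polynomial length. Without preemption, add the customers already in service to the state and require $A$ to contain them. ∎

## 5. Two Server Systems with Poisson Arrivals

The cost of a queue is an average over all states, whereas Theorem 1 concerns one particular state. We isolate that state by adding a very slow class, whose treatment depends on the total weight of the other customers present.

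Take an instance $(E,K,\gamma)$ of the promise problem in Theorem 1. Call it *positive* if $V(E)\le K-\gamma$ and *negative* otherwise. Make each of its $N$ customers into a class; we call these classes *ordinary*.

Replace $w_j$ by $w_j+\epsilon_0^{\,j}$ for a small $\epsilon_0$, and halve $\gamma$. The promise is preserved, and we obtain two further properties:

(A) The numbers $w_j\mu_j$ are distinct.

(B) $w(S)\ne w(E)$ for every multiset $S\ne E$ of at most $N$ ordinary customers.

Indeed, each difference in question is a nonzero polynomial in $\epsilon_0$ whose nonzero coefficients are, in absolute value, constants. Once $\epsilon_0$ is fixed, all these differences are $\Omega(1)$ in absolute value.

Let $V^1(S)$ be the minimal clearing cost with one server. It is attained by serving in decreasing order of $w_j\mu_j$, so it is easy to compute. Its indices are

$$\mu_j[V^1(S)-V^1(S-j)]=\sum_{i\in S}m_i\min(w_i\mu_i,w_j\mu_j). \tag{16}$$

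Put $Z=V^1(E)-V(E)$. We add two classes, with small parameters $m_P$ and then $\zeta$.

- Class $P$ has weight $\omega=2+(N+2)\max_jw_j$ and mean service time $m_P$. Let $S^*=E+P+P$.
- Class $L$ has service rate $\zeta$ and weight $\theta=w(S^*)-2\zeta z$, where $|z|\le V^1(E)+K+3\gamma$.

**Lemma 6** (Treatment of the Slow Customer). *Let $S$ be a nonempty multiset of at most $N+2$ customers from the ordinary classes and $P$. Consider the clearing problem in state $S+L$.*

(a) *If $S\ne S^*$, the optimal action is unique and does not depend on $z$. It serves $L$ if $S$ is a proper submultiset of $S^*$.*

(b) *If $S=S^*$, the optimal action is $\{L,P\}$ when $z\le Z-\gamma/2$, and $\{P,P\}$ when $z\ge Z+\gamma/2$.*

*Once $\zeta$ is fixed, every other action in these cases has residual $\Omega(1)$.*

**Proof.** Let $\tilde V(S)=V(S+L)-\theta/\zeta$. Customer $L$ costs at least $\theta/\zeta$, and one may reserve a server for it. Hence $V(S)\le\tilde V(S)\le V^1(S)$. In state $S+L$ we therefore have

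$$D_L=\theta+\zeta[\tilde V(S)-V(S)]\in[\theta,\theta+1].$$

The two largest indices add up to $\theta+w(S)$.

Suppose first that $S$ contains at most one $P$. Then $w(S)\le2\omega-2\le\theta-2$. So $D_L$ is the largest index, and all others are at most $w(S)$. Customer $L$ is served in this state and in all later ones.

It follows that $\tilde V$ satisfies the one server optimality equation, up to the term $\zeta(V-\tilde V)=O(\zeta)$. Thus $\tilde V(S)=V^1(S)+O(\zeta)$. By (16) and (A), the other server takes the class with the largest $w_j\mu_j$, with a margin $\Omega(1)$.

Now suppose that $S$ contains at least two $P$'s. Adding one $P$ to a state raises $V$ by at most $m_P$ times the resulting total weight, since the new customer can be served first. Comparison with the state without $P$'s shows that each ordinary index is at most $N\max_jw_j+O(m_P)\le\omega-1$.

Also $D_P\ge\omega$. Otherwise the two largest indices would sum to less than $\theta+1+\omega\le\theta+w(S)$. Hence no ordinary customer is served, and

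$$\theta+w(S)=D_P+\max(D_L,D_P).$$

The difference $D_L-D_P$ therefore has the same sign as, and at least half the magnitude of,

$$2D_L-\theta-w(S)=w(S^*)-w(S)+2\zeta[\tilde V(S)-V(S)-z]. \tag{17}$$

If $S\ne S^*$, then $|w(S^*)-w(S)|\ge\Omega(1)$. This follows from (B) when $S$ has two $P$'s, and from the choice of $\omega$ when it has more. For small $\zeta$, this term determines the sign of (17), which proves (a).

If $S=S^*$, the bracket in (17) is $Z-z+O(m_P)+O(\zeta)$. This proves (b). ∎

We now specify the queue, using a last small parameter $\epsilon$. Each ordinary class, and class $P$, arrives at rate $\epsilon$. There are two slow classes, $L_+$ and $L_-$, each arriving at rate $\epsilon^{N+3}$. Their weights are given by

$$z_\pm=V^1(E)+\gamma\mp\delta,\qquad \delta\in\{\delta_1,\delta_2\}=\{K+\gamma/2,\ K+3\gamma/2\}.$$

For both values of $\delta$, we have $z_-\ge Z+\gamma/2$. In a positive instance $z_+\le Z-\gamma/2$, and in a negative instance $z_+\ge Z+\gamma/2$.

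By (3), for small $\epsilon$ every optimal stationary rule takes the actions described in Lemma 6. In particular, $L_-$ waits in state $S^*+L_-$, while

$$L_+\text{ is served in state }S^*+L_+\iff\text{the instance is positive.} \tag{18}$$

**Lemma 7** (Comparison of the Slow Classes). *For either value of $\delta$, let $W_\pm$ be the mean sojourn times of the slow classes under an optimal stationary rule. In a positive instance, $W_--W_+\ge\Omega(\epsilon^{N+2})$. In a negative instance, $|W_--W_+|=O(\epsilon^{N+3})$.*

**Proof.** Serve each class in order of arrival. Since arrivals are Poisson, a tagged arrival of either slow class finds the stationary distribution. Couple two copies of the system that differ only in the class of the tagged customer.

Call a state *good* if, apart from the tagged customer, it contains no slow customer and at most $N+2$ others. By Lemma 6, the copies can be kept identical until one of three events occurs:

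1. The tagged customer leaves.
2. The state is not good.
3. The instance is positive and the other customers form $S^*$.

Consider the second event. By (4), the expected remaining sojourn time from a state $n$ is $O(|n|)$. The total population is dominated by that of an M/M/1 queue with arrival rate $O(\epsilon)$ and service rate $\zeta$. In steady state, therefore,

$$\mathrm P(|n|=k)=O(\epsilon^k)\quad(k\le N+2),\qquad \mathrm E[|n|;\,|n|\ge N+3]=O(\epsilon^{N+3}).$$

By Little's law, a slow customer is present with probability $O(\epsilon^{N+3})$.

From a good state with $k$ other customers, their number reaches $N+3$ before the system empties with probability $O(\epsilon^{N+3-k})$. Another slow customer arrives in that time with probability $O(\epsilon^{N+3})$. Altogether, the second event contributes $O(\epsilon^{N+3})$ to $W_--W_+$. This settles the negative case.

In the positive case, the third event comes first with probability $\Omega(\epsilon^{N+2})$. It suffices that the tagged customer finds the system empty and that the next $N+2$ events are the arrivals that make up $S^*$.

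From that state, the expected remaining service time is $1/\zeta$ in both copies. Customer $L_-$ waits at least until the next event, which takes expected time $\Omega(1)$. By Lemma 6(a), customer $L_+$ does not wait unless there is a further arrival, so its expected wait is $O(\epsilon)$. The claim follows. ∎

**Theorem 2** (Two Servers with Poisson Arrivals). *COST(2) is PSPACE-hard under polynomial time Turing reductions. It is also PSPACE-hard to decide whether the optimal stationary rules of a multiclass M/M/2 queue serve a given class in a given state.*

**Proof.** The second claim follows from (18).

For the first, let $g(\delta)$ be the minimal cost. The cost of any fixed rule is affine in $\delta$, with slope $-2\zeta\epsilon^{N+3}(W_--W_+)$. Apply the optimal rule for each value of $\delta$ at the other value. This shows that $g(\delta_1)-g(\delta_2)$ lies between the two values of

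$$2\zeta\gamma\,\epsilon^{N+3}(W_--W_+)$$

obtained from these rules. By Lemma 7, the difference is at least $\Omega(\epsilon^{2N+5})$ in a positive instance and is $O(\epsilon^{2N+6})$ in a negative one. For small $\epsilon$, two evaluations to polynomially many bits distinguish the cases. ∎

## 6. More Servers and Descriptions of the Performance Space

**Theorem 3** (Any Fixed Number of Servers). *For every fixed $c\ge2$, COST($c$) is PSPACE-hard under polynomial time Turing reductions.*

**Proof.** By Theorem 2, it suffices to reduce COST($c$) to COST($c+1$). Given an instance, let $(g_c,h_c)$ and $(g_{c+1},h_{c+1})$ solve (2) for the two numbers of servers.

Add a class 0 with service rate $\xi$, weight $1/\xi$ and arrival rate $\beta$, where $\xi$ and then $\beta$ are small. The load remains below $1/2$. Let $\tilde g$ be the minimal cost of the enlarged system on $c+1$ servers. Its states are pairs $(n,k)$, where $k$ counts class 0 customers. We write $O_\xi$ when a constant may depend on $\xi$.

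Put $b=(1/\xi+g_c-g_{c+1})/\xi$, and define

$$\tilde h(n,0)=h_{c+1}(n),\qquad \tilde h(n,k)=h_c(n)+b\quad(k\ge1).$$

The cost of a stationary rule is the stationary mean of $r$, where $r$ is the holding cost rate plus the drift of $\tilde h$. With $Y=(1+|n|)^2$, equation (2) gives the following.

- If $k=0$, then $r\ge g_{c+1}+\beta b+O(\beta Y)$.
- If $k=1$ and class 0 is served, then $r\ge g_{c+1}+O(\xi Y)$.
- If $k=1$ and class 0 is not served, then $r\ge1/\xi-O(Y)\ge g_{c+1}-O(\xi Y^2)$.
- If $k\ge2$, then $|r|=O_\xi(k+Y)$.

One rule gives equality in the first two cases and avoids the third. It follows the optimal $(c+1)$-server rule when $k=0$. When $k=1$, it serves class 0 and follows the optimal $c$-server rule on the other servers.

We need moment bounds that hold for every stationary work conserving rule. By comparison with the M/G/1 workload, each fixed moment of $u(n)+k/\xi$ is $O(1)+O_\xi(\beta)$, and hence $O(1)$. By (4) and Little's law, $\mathrm P(k\ge1)=O(\beta/\xi)$.

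Each moment with $k\ge1$ lies between a class 0 arrival and the next emptying of the system. So by (4), every fixed polynomial in $|n|$ and $k$ has expectation $O_\xi(\beta)$ on $\{k\ge1\}$. The same argument, applied to class 0 arrivals that find $k\ge1$, gives $O_\xi(\beta^2)$ on $\{k\ge2\}$.

Finally, $(1+u(n))^5\,1\{k=1\}$ has mean drift zero. When $k=1$, a customer of an original class is served whenever one is present. Hence arrivals and departures of the original classes contribute at most $O(1)-\Omega(Y^2)$ to this drift. Jumps into $\{k=1\}$ contribute $O(\beta)+O_\xi(\beta^2)$ on average, and jumps out of it contribute negatively. Therefore $\mathrm E[Y^2;\,k=1]=O(\beta/\xi)$.

Averaging $r$ now gives $\tilde g=g_{c+1}+\beta b+O(\beta)+O_\xi(\beta^2)$. Equivalently,

$$g_c=g_{c+1}-\frac1\xi+\frac\xi\beta(\tilde g-g_{c+1})+O(\xi)+O_\xi(\beta).$$

Two calls to COST($c+1$) thus determine $g_c$ to the required accuracy. ∎

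Call a vector of targets *attainable* if it is componentwise at least as large as some $W\in\mathscr W$.

**Corollary 1** (Attainability of Targets). *For every fixed $c\ge2$, deciding whether a rational vector of targets is attainable is PSPACE-hard under polynomial time Turing reductions.*

**Proof.** Since $w_j\lambda_jW_j\le g=O(1)$ at an optimum, an optimal performance vector lies in $[0,\Delta]^J$ for a known constant $\Delta$. The closure of the set of attainable targets in $[0,3\Delta]^J$ is convex and contains $[\Delta,3\Delta]^J$. The minimum of $\sum_jw_j\lambda_jW_j$ over this set is $g$.

Given inner and outer balls and a weak membership oracle for a convex body, a linear function can be minimized over it to any prescribed number of bits in oracle polynomial time (Grötschel, Lovász and Schrijver 1988, Section 4.3). An attainability test provides such an oracle, so Theorem 3 applies. ∎

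In the polymatroid description of Federgruen and Groenevelt for Poisson arrivals, each of the exponentially many constraints can be checked efficiently. An argument of Karp and Papadimitriou (1982) shows that even this feature is unlikely to survive when the rates differ.

**Corollary 2** (Limits on Linear Descriptions). *Fix $c\ge2$. Suppose that to each instance, and each $k$ in unary, one can associate a system of linear inequalities in $W$ with the following properties.*

(i) *Each inequality has polynomial length, and membership in the system is an NP property.*

(ii) *Each inequality is valid on $\mathscr W$.*

(iii) *Every solution of the system lies within $2^{-k}$, in each coordinate, of an attainable vector.*

*Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

**Proof.** By (ii) and (iii), the minimum of $\sum_jw_j\lambda_jW_j$ over the system is within $2^{-k}\sum_jw_j\lambda_j$ of $g$. By linear programming duality, any lower bound on this minimum is certified by at most $J$ of the inequalities, with multipliers of polynomial length. By (i), such lower bounds can be verified in NP. Binary search with an NP oracle then solves COST($c$), and Theorem 3 gives the conclusion. ∎

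## References

BERTSIMAS, D., AND J. NIÑO-MORA. 1996. Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; A Polyhedral Approach to Indexable Systems. *Math. Opns. Res.* **21,** 257–306.

BRUNO, J., P. DOWNEY AND G. N. FREDERICKSON. 1981. Sequencing Tasks with Exponential Service Times to Minimize the Expected Flow Time or Makespan. *J. ACM* **28,** 100–113.

COFFMAN, E., AND I. MITRANI. 1980. A Characterization of Waiting Time Performance Realizable by Single-Server Queues. *Opns. Res.* **28,** 810–821.

FEARNLEY, J., AND M. JURDZIŃSKI. 2015. Reachability in Two-Clock Timed Automata Is PSPACE-Complete. *Inform. Comput.* **243,** 26–36.

FEDERGRUEN, A., AND H. GROENEVELT. 1988. Characterization and Optimization of Achievable Performance in General Queueing Systems. *Opns. Res.* **36,** 733–741.

GLAZEBROOK, K. D., AND J. NIÑO-MORA. 2001. Parallel Scheduling of Multiclass M/M/m Queues: Approximate and Heavy-Traffic Optimization of Achievable Performance. *Opns. Res.* **49,** 609–623.

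GRÖTSCHEL, M., L. LOVÁSZ AND A. SCHRIJVER. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

HWANG, J. 2026. A QPTAS for Stochastic Scheduling of Bernoulli Jobs. arXiv:2610.11481.

KÄMPKE, T. 1987. On the Optimality of Static Priority Policies in Stochastic Scheduling on Parallel Machines. *J. Appl. Prob.* **24,** 430–448.

KARP, R. M., AND C. H. PAPADIMITRIOU. 1982. On Linear Characterizations of Combinatorial Optimization Problems. *SIAM J. Comput.* **11,** 620–632.

MOSELEY, B., K. PRUHS, M. UETZ AND R. ZHOU. 2026. Minimizing Completion Times of Stochastic Jobs on Parallel Machines Is Hard. arXiv:2601.17425.

PAPADIMITRIOU, C. H. 1985. Games against Nature. *J. Comput. Syst. Sci.* **31,** 288–301.

PAPADIMITRIOU, C. H., AND J. N. TSITSIKLIS. 1999. The Complexity of Optimal Queuing Network Control. *Math. Opns. Res.* **24,** 293–305.

SHANTHIKUMAR, J. G., AND D. D. YAO. 1992. Multiclass Queueing Systems: Polymatroidal Structure and Optimal Scheduling Control. *Opns. Res.* **40,** S293–S299.

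STOCKMEYER, L. J., AND A. R. MEYER. 1973. Word Problems Requiring Exponential Time. In *Proc. 5th ACM Symposium on Theory of Computing*, pp. 1–9.

WEISS, G., AND M. PINEDO. 1980. Scheduling Tasks with Exponential Service Times on Non-Identical Processors to Minimize Various Cost Functions. *J. Appl. Prob.* **17,** 187–202.
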